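\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xmpl}[thm]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Linear Anonymous Values in the Knaster Gain Game\\ with Unequal Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) computed the Shapley value of the game that measures the gain from collusion in Knaster's procedure, for $n$ agents with equal rights. We extend their formula to arbitrary entitlements, with the surplus shared proportionally, and to any group of potential colluders. The new formula covers every semivalue and every linear, anonymous and efficient value. Given the ranking of the valuations, it yields the Shapley value in $O(n)$ operations. When the game includes all the agents, we extend the known pattern of collusion averse players under equal rights to a large class of values, and we determine the averse and prone players of the Shapley value under arbitrary entitlements. Finally, we show that the Shapley value divides the gain of $n$ colluders in an individually rational way for all valuations if and only if $\binom n2u_1+u_2\le1$, where $u_1\ge u_2$ are their two largest entitlements.
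\end{abstract}

\section{Introduction}

Fragnelli and Marina (2009) showed that completely risk-averse agents can secure a gain in the procedure of Knaster (1946) by coordinating their bids, and Briata, Dall'Aglio and Fragnelli (2012) studied this gain through cooperative games. The closest work to ours is Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017), henceforth BDDF. Its main theorem writes the Shapley value of the {\em gain game} as a linear combination of the gaps between consecutive valuations, which is evaluated there in $O(n^2)$ time. It follows that one or two players, of rank about $\sqrt{2n}$, never have a positive value. These players are called collusion averse.

That theorem concerns one solution concept, requires equal rights, and takes all the agents as players. We remove the three restrictions together. The comparison with other solutions is proposed in the conclusions of BDDF. Unequal rights are common in inheritances and partnerships: see Steinhaus (1948) and Brams and Taylor (1996), and Corradi and Corradi (2002) for a variant with a different division of the surplus. Lastly, if some agents stay out of the game, the players have a gain to share, and the Shapley value becomes a rule for sharing it, as it is for the bidding rings of Graham, Marshall and Richard (1990).

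Our main result is the closed formula of Theorem \ref{main}. We use it, together with the decomposition on which it rests, to find out which conclusions of BDDF depend on the Shapley value and which on equal rights. Suppose that all the $n\ge3$ agents are players. Under equal rights, there are one or two averse players for every linear, anonymous, efficient and locally monotonic value that does not vanish on all gain games. Only their rank depends on the value. Under unequal rights, the Shapley value may have no averse player, or a number of them of order $\sqrt n$. It may also have a collusion prone player, but only if two entitlements differ by a factor of at least $(n+1)/2$, and this factor is sharp.

As in BDDF, we split the game into one layer for each gap, an idea that goes back to the airport game of Littlechild and Owen (1973). We then split each layer into games that require one player to be present and some others to be absent. Such games are special cases of the rules of Ieong and Shoham (2005). This second step replaces the symmetry argument and the binomial identities of BDDF, which depend on equal rights.

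Section \ref{basic} sets up the model and Section \ref{computation} gives the formula. Section \ref{attitude} deals with averse and prone players, and Section \ref{sharing} with the division of the gain. Section \ref{concl} contains some final comments. Two proofs are deferred to the Appendix.

\section{Notation and Basic Definitions}
\label{basic}

\subsection{Elements of Game Theory}

A {\em TU-game} on $N=\{1,\dots,n\}$, $n\ge2$, is a function $f:2^N\to\mathbb R$ with $f(\varnothing)=0$. We write $s=|S|$, and $S\cup i$ for $S\cup\{i\}$. A {\em value} $\Phi$ maps each game to a vector of $\mathbb R^n$. It is {\em efficient} if $\sum_i\Phi_i(f)=f(N)$, and {\em anonymous} if it commutes with the permutations of the players. It is {\em locally monotonic} if $\Phi_a(f)\ge\Phi_b(f)$ whenever $f(S\cup a)\ge f(S\cup b)$ for all $S\subseteq N\setminus\{a,b\}$. A vector $x$ is {\em individually rational} if $x_i\ge f(\{i\})$ for all $i$.

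For any real numbers $p=(p_0,\dots,p_{n-1})$, let
\begin{align*}
\phi^p_i(f)&=\sum_{S\subseteq N\setminus\{i\}}p_s\,[f(S\cup i)-f(S)],\\
\bar\phi^p_i(f)&=\phi^p_i(f)+\frac1n\Big(f(N)-\sum_{k\in N}\phi^p_k(f)\Big).
\end{align*}
If $p\ge0$ and $\sum_s\binom{n-1}sp_s=1$, then $\phi^p$ is a {\em semivalue} (Dubey, Neyman and Weber, 1981), and $\bar\phi^p$ is its {\em additive normalization}. The choice $p_s=s!(n-s-1)!/n!$ gives the Shapley value $\phi$ (Shapley, 1953), and $p_s=2^{1-n}$ gives the Banzhaf value. The following facts are standard; see Ruiz, Valenciano and Zarzuelo (1998).

\begin{lem}
\label{linear}
If $\Phi$ is linear and anonymous, there are numbers $\beta_0,\dots,\beta_{n-2}$ such that, for $a\ne b$,
\begin{equation}
\label{diff}
\Phi_a(f)-\Phi_b(f)=\sum_{S\subseteq N\setminus\{a,b\}}\beta_s\,[f(S\cup a)-f(S\cup b)].
\end{equation}
The value is locally monotonic if and only if all $\beta_s\ge0$. For $\phi^p$ and $\bar\phi^p$ we have $\beta_s=p_s+p_{s+1}$. Every linear, anonymous and efficient value equals $\bar\phi^p$ for some real $p$.
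\end{lem}
\begin{proof}
By linearity and anonymity, $\Phi_i(f)=\sum_{S\ni i}\alpha_sf(S)+\sum_{S\not\ni i}\gamma_sf(S)$ for suitable constants. This gives \eqref{diff} with $\beta_s=\alpha_{s+1}-\gamma_{s+1}$. Nonnegativity of the $\beta_s$ clearly implies local monotonicity, and the converse follows by testing on the indicator of a single coalition $S\cup a$. For $\phi^p$ we have $\alpha_{s+1}=p_s$ and $\gamma_{s+1}=-p_{s+1}$. Finally, the equations $p_s+p_{s+1}=\beta_s$ can always be solved recursively, and an efficient value is determined by the differences \eqref{diff}.
\end{proof}

We put
\[
\mu_r=\sum_{s=0}^{n-1-r}\binom{n-1-r}sp_s\quad(0\le r\le n-1),\qquad \nu_r=\mu_{r-1}-\mu_r\quad(1\le r\le n).
\]
Here $\mu_n$ is arbitrary, since it will only appear multiplied by zero. The number $\mu_r$ is the total weight in $\phi^p_i$ of the coalitions that avoid $r$ given players other than $i$. For the Shapley value it is the probability that $i$ precedes those players in a random order, so $\mu_r=1/(r+1)$. For the Banzhaf value $\mu_r=2^{-r}$.

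\subsection{Knaster procedure with entitlements}

One indivisible object belongs to a finite set of agents, whose {\em entitlements} $w_i>0$ add up to one. We write $w(S)=\sum_{i\in S}w_i$. Agent $i$ has valuation $v_i$ and declares $x_i$. A highest bidder takes the object and pays $\max_kx_k$. Then every agent $i$, the winner included, receives
\[
w_ix_i+w_i\Big(\max_kx_k-\sum_kw_kx_k\Big),
\]
that is, an initial fair share and a proportional part of the surplus. The payments balance, and equal entitlements give the usual procedure.

\subsection{Collusive behavior and gain game}

The members of a coalition coordinate their declarations, and may exchange money and the object among themselves. The {\em safe gain} of their declarations is the infimum, over the declarations of the other agents, of the increase in their joint payoff with respect to truthful bidding. The next statement is due to Fragnelli and Marina (2009) and BDDF in the case of equal rights.

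\begin{prop}
The highest safe gain of a nonempty coalition $S$ is attained when all its members declare $b^S=\max_{i\in S}v_i$, and equals
\begin{equation}
\label{gain}
g(S)=(1-w(S))\sum_{i\in S}w_i(b^S-v_i).
\end{equation}
\end{prop}
\begin{proof}
Let $\sigma=w(S)$. If $\sigma=1$ the joint payoff is always $b^S$, so assume $\sigma<1$. Let $x^*$ and $y^*$ be the highest declarations inside and outside $S$. The increase in the joint payoff is
\[
(1-\sigma)\sum_{i\in S}w_i(x_i-v_i)+\sigma\big[\max(x^*,y^*)-\max(b^S,y^*)\big]+(b^S-x^*)\one_{\{S\text{ wins}\}}.
\]
If all members declare $b^S$, this equals $g(S)$ for every $y^*$. If $x^*\le b^S$, it is at most $g(S)$ when $y^*>b^S$. If $x^*>b^S$, it is at most $g(S)-(1-\sigma)^2(x^*-b^S)$ when $y^*=b^S$.
\end{proof}

From now on $N$ is the set of the agents who may collude, and $z=1-w(N)\ge0$ is the total entitlement of the remaining ones. The {\em gain game} is the game $g$ on $N$ defined by \eqref{gain}. The players are labelled so that $v_1\ge\dots\ge v_n$. The setting of BDDF is $z=0$, $w_i=1/n$.

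For $1\le j\le n-1$, let $J=\{1,\dots,j\}$, $L=N\setminus J$ and
\[
d_j=v_j-v_{j+1},\qquad W_j=w(J),\qquad R_j=w(L),\qquad Q_j=\sum_{l\in L}w_l^2,
\]
and let $R_n=0$. For $i\in S$, the difference $b^S-v_i$ is the sum of the $d_j$ with $\min S\le j<i$. Therefore
\begin{equation}
\label{layers}
g=\sum_{j=1}^{n-1}d_j\,g_j,\qquad g_j(S)=\one_{\{S\cap J\ne\varnothing\}}\;w(S\cap L)\,(1-w(S)).
\end{equation}
The layer $g_j$ is the gain game with valuations $1$ on $J$ and $0$ on $L$.

\section{Computing the Values}
\label{computation}

Our main result shows that the entitlements of the other players enter each coefficient only through $W_j$, $R_j$ and $Q_j$.

\begin{thm}
\label{main}
For all entitlements, all real $p$ and each $i\in N$,
\[
\phi^p_i(g)=\sum_{j=1}^{n-1}\psi^p_{ij}\,(v_j-v_{j+1}),
\]
where, for $i\le j$,
\begin{equation}
\label{high}
\psi^p_{ij}=\nu_j(z+W_j)R_j+\nu_{j+1}(R_j^2-Q_j)-\nu_1w_iR_j,
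\end{equation}
and, for $i>j$,
\begin{multline}
\label{low}
\psi^p_{ij}=w_i\big[(\mu_0-\mu_j)z+(\mu_1-\mu_j)W_j\\
+(\mu_1-\mu_{j+1}+\nu_{j+1}-\nu_1)(R_j-w_i)\big].
\end{multline}
\end{thm}
\begin{proof}
See Appendix \ref{appmain}.
\end{proof}

By Lemma \ref{linear}, additive normalization then gives every linear, anonymous and efficient value of $g$. Substituting $\mu_r=1/(r+1)$ and $\nu_r=1/(r(r+1))$, we obtain the Shapley value.

\begin{cor}
\label{shap}
The coefficients of the Shapley value are
\begin{equation}
\label{psi}
\psi_{ij}=\begin{cases}
\dfrac{R_j}2\,(\theta_j-w_i)&\text{if }i\le j,\\[3mm]
\dfrac{j\,w_i}{2(j+1)(j+2)}\,B_{ij}&\text{if }i>j,
\end{cases}
\end{equation}
where
\begin{align*}
\theta_j&=\frac{2(z+W_j)}{j(j+1)}+\frac{2(R_j-Q_j/R_j)}{(j+1)(j+2)},\\
B_{ij}&=2(j+2)z+\Big(j+1-\frac2j\Big)W_j-2(R_j-w_i).
\end{align*}
\end{cor}

We will repeatedly use two observations. For fixed $i$, the number $B_{ij}$ is strictly increasing in $j$. Moreover, $Q_j/R_j$ is a weighted mean of $w_{j+1},\dots,w_n$, and in particular it is at most $R_j$.

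For $z=0$ and $w_i=1/n$, formula \eqref{psi} becomes
\begin{equation}
\label{old}
\psi_{ij}=\Big(\one_{\{i\le j\}}-\frac jn\Big)\frac{2n-3j-j^2}{2n(j+1)(j+2)},
\end{equation}
which is Theorem 3.1 of BDDF.\footnote{In the arXiv version of BDDF the displayed coefficients lack a factor $1/n$. The linear system that ends their proof, and their numerical example, agree with \eqref{old}.}

\begin{xmpl}
\label{five}
Take the valuations $10,6,3,2,1$ used in BDDF, with $z=0$ and $w=(1,1,1,1,6)/10$. Then
\[
(\psi_{ij})=\frac1{6000}\begin{bmatrix}
420&50&-69&-108\\
-80&50&-69&-108\\
-80&-50&-69&-108\\
-80&-50&-9&-108\\
-180&0&216&432
\end{bmatrix}.
\]
The gaps are $4,3,1,1$, so $\phi(g)=(1653,-347,-647,-587,-72)/6000$.
\end{xmpl}

The matrix need not be formed in order to compute the value.

\begin{cor}
Given the ranking and the numbers $\mu_r$, the vectors $\phi^p(g)$ and $\bar\phi^p(g)$ can be computed with $O(n)$ arithmetic operations. In particular, given the ranking, this holds for the Shapley and Banzhaf values.
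\end{cor}
\begin{proof}
All the $W_j,R_j,Q_j$ are obtained by running sums. By Theorem \ref{main}, $d_j\psi^p_{ij}$ equals $P_j(w_i)$ for $i\le j$ and $\tilde P_j(w_i)$ for $i>j$, where $P_j$ and $\tilde P_j$ are polynomials of degree at most two that do not depend on $i$. Two more passes give the coefficients of all the polynomials $\sum_{j\ge i}P_j+\sum_{j<i}\tilde P_j$, and we evaluate the $i$-th one at $w_i$. The normalization takes $O(n)$ further operations.
\end{proof}

\section{Constant Attitude towards Collusion}
\label{attitude}

We apply the terminology of BDDF to any linear value $\Phi$.

\begin{defn}
Player $i$ is {\em strongly (weakly) collusion averse} if $\Phi_i(g_j)<0$ ($\le0$) for every $j$, and {\em strongly (weakly) collusion prone} if $\Phi_i(g_j)>0$ ($\ge0$) for every $j$.
\end{defn}

By \eqref{layers}, a player is weakly averse exactly when her value is nonpositive for all valuations compatible with the ranking. In Example \ref{five} players 3 and 4 are both strongly averse, which cannot happen under equal rights. However, the values of the four equally entitled players first decrease and then increase, as in BDDF. We begin with this last property.

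\subsection{Players with the same entitlement}

\begin{thm}
\label{convex}
Let $\Phi$ be linear, anonymous and locally monotonic, and let the entitlements and $z$ be arbitrary. Let $C\subseteq N$ consist of at least two players with the same entitlement, and put $a=\min C$, $b=\max C$. There are numbers $c_a\ge c_{a+1}\ge\dots\ge c_{b-1}$, depending on the valuations only through their ranking, such that
\begin{equation}
\label{slopes}
\Phi_h(g)-\Phi_l(g)=\sum_{j=h}^{l-1}c_j\,d_j\qquad\text{for all }h<l\text{ in }C.
\end{equation}
Hence, for each profile of valuations, there is a convex function $F$ on $[v_b,v_a]$ with $\Phi_i(g)=F(v_i)$ for all $i\in C$.
\end{thm}
\begin{proof}
Let $u$ be the common entitlement, and put $c_j=\Phi_a(g_j)-\Phi_b(g_j)$ for $a\le j<b$. Two members of $C$ that are both in $J$, or both in $L$, are symmetric in $g_j$. Together with \eqref{layers}, this gives \eqref{slopes}. We now apply \eqref{diff}, as BDDF do for the Shapley value following a suggestion of S.~Moretti:
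\begin{equation}
\label{cj}
c_j=\sum_{S\subseteq N\setminus\{a,b\}}\beta_s\,(1-u-w(S))\big[(w(S)+u)\one_{\{S\cap J=\varnothing\}}-u\big].
\end{equation}
Here $\beta_s\ge0$, $1-u-w(S)>0$, and the indicator is nonincreasing in $j$. Hence $c_j$ is nonincreasing. Let $F$ be the continuous function with $F(v_b)=\Phi_b(g)$ and slope $c_j$ on $[v_{j+1},v_j]$. Its slopes are nondecreasing from left to right, so it is convex.
\end{proof}

When all the agents have the same entitlement, we recover the pattern found in BDDF for a whole class of values.

\begin{thm}
\label{ladder}
Let $n\ge3$, $z=0$ and $w_i=1/n$. Let $\Phi$ be linear, anonymous, efficient and locally monotonic, and suppose that $\Phi(g)\ne0$ for some valuations. With $C=N$ in Theorem \ref{convex}, let $k=\min\{j:c_j\le0\}$.
\begin{enumerate}[a)]
\item If $c_k<0$, player $k$ is strongly averse and no other player is weakly averse. If $c_k=0$, the weakly averse players are $k$ and $k+1$, and their values coincide. No player is weakly prone.
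\item We have $\Phi_1(g)\ge\dots\ge\Phi_k(g)\le\dots\le\Phi_n(g)$. Every player whose valuation lies between $v_k$ and the mean valuation $\bar v$ has a nonpositive value.
\item We have $2\le k\le\lceil n/2\rceil$, and each of these ranks occurs for the additive normalization of some semivalue.
\end{enumerate}
\end{thm}
\begin{proof}
Efficiency and $g_j(N)=0$ give
\begin{equation}
\label{column}
\Phi_i(g_j)=\big(\one_{\{i\le j\}}-j/n\big)c_j,
\end{equation}
and \eqref{cj} becomes
\begin{equation}
\label{cjeq}
n^2c_j=\sum_{s=1}^{n-2}\beta_s(n-s-1)\left[(s+1)\binom{n-j-1}s-\binom{n-2}s\right].
\end{equation}
Since $\Phi(g)$ is not always zero, $\beta_s>0$ for some $s\ge1$. Hence $c_1>0>c_{n-1}$, so $k$ exists and $k\ge2$. If $c_j=c_{j+1}$, subtracting the two instances of \eqref{cjeq} shows that $\beta_s=0$ for $1\le s\le n-j-1$, and then $c_j=c_{n-1}<0$. Thus at most one $c_j$ vanishes.

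By \eqref{column}, player $i$ is weakly averse if and only if $c_j\ge0$ for $j<i$ and $c_j\le0$ for $j\ge i$, and strongly averse if and only if these inequalities are strict. Moreover $\Phi_1(g_{n-1})<0$, and $\Phi_i(g_1)<0$ for $i\ge2$. With \eqref{slopes}, this proves $a)$ and the inequalities in $b)$. Next, $F(v_k)\le0$ by $a)$, and $F(\bar v)\le\frac1n\sum_iF(v_i)=0$ by Jensen's inequality. Convexity completes the proof of $b)$.

If $j\ge n/2$, then
\[
\binom{n-j-1}s\Big/\binom{n-2}s\le\Big(\frac{n-j-1}{n-2}\Big)^s\le2^{-s}\le\frac1{s+1},
\]
so $c_j\le0$. Therefore $k\le\lceil n/2\rceil$, which settles $c)$ for $n=3$. For $n\ge4$ and $2\le h\le\lceil n/2\rceil$, take the semivalue with $p_1>0$, $p_{n-1}=(n-2)(n-2h+1)p_1$ and all other weights zero. Then \eqref{cjeq} gives $n^2c_j=p_1(n-2)(2h-1-2j)$ for $j\ge2$, so $k=h$.
\end{proof}

\begin{xmpl}
For the Shapley value, \eqref{old} gives the rank $k=\lceil(\sqrt{8n+9}-3)/2\rceil$ found in BDDF. For the additively normalized Banzhaf value, Theorem \ref{main} gives
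\[
2^{j+1}n^2c_j=n(n-1-2^j)-j(j-3).
\]
If $2^j\le n-2$ this is positive, because $j(j-3)<2^j<n$. If $2^j\ge n-1$ and $n\ge6$, then $j\ge3$ and it is nonpositive. Hence $k=\lceil\log_2(n-1)\rceil$ for $n\ge6$. Among $1000$ agents, the averse player has rank $44$ for the first value and rank $10$ for the second.
\end{xmpl}

\subsection{Players with different entitlements}

In this subsection $\Phi$ is the Shapley value, $z=0$ and $n\ge3$. For $1\le j\le n-1$, put
\[
D_j=B_{j+1,j}=\Big(j+1-\frac2j\Big)W_j-2R_{j+1},\qquad \Theta_j=\max_{j\le h\le n-1}\theta_h.
\]
The sequence $D_j$ is strictly increasing, with $D_1<0<D_{n-1}$. Let $m$ be the first index with $D_m\ge0$, and let $m^+\in\{m,m+1\}$ be the first index with $D_{m^+}>0$.

\begin{thm}
\label{pattern}
For the Shapley value, with $z=0$, $n\ge3$ and arbitrary entitlements, the following hold.
\begin{enumerate}[a)]
\item Player $i$ is strongly averse if and only if $i\le m$ and $w_i>\Theta_i$. She is weakly averse if and only if $i\le m^+$ and $w_i\ge\Theta_i$.
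\item If $w_1\le\dots\le w_n$, the weakly averse players form an interval that contains $m$. If $w_1\ge\dots\ge w_n$, only $m$ and $m^+$ can be weakly averse.
\item Only player 1 can be weakly prone, and she is so if and only if $w_1\le\min_j\theta_j$. This requires $\max_iw_i\ge\frac{n+1}2w_1$. The last condition is also sufficient when $w_2=\dots=w_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $B_{ij}$ increases with $j$, the coefficients $\psi_{ij}$ with $j<i$ are all negative if and only if $i=1$ or $D_{i-1}<0$, that is, $i\le m$. By \eqref{psi}, those with $j\ge i$ are all negative if and only if $w_i>\Theta_i$. The same argument with weak inequalities completes $a)$.

For $b)$, we compare $\theta_j$ with
\[
\eta_j=\frac{2W_j}{j(j+1)}+\frac{2R_{j+1}}{(j+1)(j+2)}=\frac{W_j}j-\frac{D_j}{(j+1)(j+2)}.
\]
Suppose that the entitlements are nondecreasing. Then $Q_j/R_j\ge w_{j+1}$, so $\theta_j\le\eta_j$. Also, for $j\le n-2$,
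\begin{equation}
\label{eta}
\eta_{j+1}\le\frac{2(1-w_{j+2})}{(j+1)(j+2)}\le\frac{2(1-w_{j+1})}{(j+1)(j+2)}<\eta_j.
\end{equation}
Thus $\Theta_m\le\eta_m\le W_m/m\le w_m$, and $m$ is weakly averse. Since $w_i-\Theta_i$ is nondecreasing, $a)$ describes an interval. If the entitlements are nonincreasing, then $\theta_j\ge\eta_j$. For $i<m$ we get $\Theta_i\ge\eta_i>W_i/i\ge w_i$, so $i$ is not weakly averse.

For $c)$, note that $\psi_{i1}=-w_i(R_1-w_i)/6<0$ for $i\ge2$. The criterion for player 1 follows from \eqref{psi}. The inequality $w_1\le\theta_{n-1}=2W_{n-1}/(n(n-1))$ is equivalent to
\[
\frac{n+1}2\,w_1\le\frac{w_2+\dots+w_{n-1}}{n-2},
\]
which gives the necessary condition. If $w_2=\dots=w_n\ge\frac{n+1}2w_1$, then $\theta_j=\eta_j$ for all $j$, and \eqref{eta} gives $\min_j\theta_j=\theta_{n-1}\ge w_1$.
\end{proof}

An arbitrarily small departure from equal rights may leave no averse player.

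\begin{xmpl}
Let $n=k(k+3)/2$ with $k\ge2$, and let $w$ be proportional to $(1+\varepsilon,1,\dots,1)$. The quantities $D_j$ and $\theta_j$ are homogeneous of degree one in $w$, so we may use this vector without normalizing it. For $\varepsilon=0$ we have $D_k=0$ and $\theta_k=1$. For every $\varepsilon>0$ we have $D_k>0$ and $\theta_k>1$, which rule out the players $i>k$ and $2\le i\le k$, respectively. Player 1 is ruled out by $\theta_1>w_1$. Thus nobody is weakly averse.
\end{xmpl}

When the ranking is unrelated to the entitlements, inequality has the opposite effect. A uniformly random ranking arises, for instance, from independent valuations with a common continuous distribution.

\begin{thm}
\label{limit}
For each $n$, fix $n$ entitlements with sum one, and rank their owners uniformly at random. Suppose that the empirical distribution of the numbers $nw_i$ converges weakly to the law of a random variable $X$ with $\E X=1$. Let $K_n$ be the number of strongly averse players for the Shapley value. Then
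\[
\frac{K_n}{\sqrt{2n}}\longrightarrow\E\big[(1-X^{-1/2})^+\big]\qquad\text{in probability},
\]
where the integrand is zero at $X=0$. The same holds for weakly averse players. The limit is positive unless $X=1$ almost surely.
\end{thm}
\begin{proof}
See Appendix \ref{applimit}.
\end{proof}

\section{Coalitions that Can Share their Gain}
\label{sharing}

When $z>0$, the worth $g(N)$ is positive unless all the valuations in $N$ coincide. Suppose that the members of $N$ agree, before revealing their valuations, to divide it by the Shapley value. Completely risk-averse agents need a guarantee that nobody will receive less than $g(\{i\})=0$. This guarantee depends only on the size of the group and on two entitlements.

\begin{thm}
\label{ring}
Let $n\ge2$, and let $u_1\ge u_2$ be the two largest entitlements in $N$. The Shapley value of the gain game on $N$ is individually rational for all valuations, in every ranking, if and only if
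\begin{equation}
\label{safe}
\binom n2u_1+u_2\le1.
\end{equation}
\end{thm}
\begin{proof}
The gaps $d_j$ are arbitrary nonnegative numbers. Hence the property holds if and only if all the $\psi_{ij}$ are nonnegative in every ranking.

In a ranking with $w_1=u_1$ and $w_n=u_2$ we have $\theta_{n-1}=(1-u_2)/\binom n2$. Thus $\psi_{1,n-1}\ge0$ is equivalent to \eqref{safe}, which is therefore necessary.

Conversely, assume \eqref{safe} and fix a ranking. Let $i\le j$. Since $w_i+w_n\le u_1+u_2$ and no entitlement in $N$ exceeds $u_1$,
\[
\binom{j+1}2w_i+R_j\le\left[\binom{j+1}2+n-j-1\right]u_1+u_2\le\binom n2u_1+u_2\le1.
\]
As $1-R_j=z+W_j$, we get $w_i\le2(z+W_j)/(j(j+1))\le\theta_j$, so $\psi_{ij}\ge0$.

Now let $i>j$. From \eqref{safe} and $w(N)\le(n-1)u_1+u_2$,
\[
z\ge\binom{n-1}2u_1\ge(n-2)u_1\ge R_1-w_i.
\]
Therefore $B_{ij}\ge B_{i1}=6z-2(R_1-w_i)\ge0$, and again $\psi_{ij}\ge0$.
\end{proof}

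\begin{xmpl}
If there are $M$ agents with equal rights, \eqref{safe} reads $n(n-1)\le2(M-1)$. For $M=100$ the guarantee holds for groups of up to $14$ colluders, and for $M=5$ for groups of up to three. Four colluders out of five agents, with valuations $1,1,1,0$, gain $1/25$, and the Shapley value divides this amount as $(-1,-1,-1,9)/150$.
\end{xmpl}

\section{Concluding Remarks}
\label{concl}

One formula gives all the semivalues and all the linear, anonymous and efficient values of the gain game, for any entitlements and any group of colluders. For linear, anonymous and locally monotonic values, convexity among equally entitled players always holds. In contrast, the presence of exactly one or two averse players can fail as soon as rights are unequal.

For several objects with additive valuations, the gain games add up, and so do their linear values. Our arguments do not cover nonlinear solutions such as the prenucleolus, or procedures in which the shares of the surplus depend on the bids.

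\appendix
\section{Appendix: Proof of Theorem \ref{main}}
\label{appmain}

For $l\in N$ and $H\subseteq N\setminus\{l\}$, let $e_{l,H}(S)=1$ if $l\in S$ and $S\cap H=\varnothing$, and let $e_{l,H}(S)=0$ otherwise.

\begin{lem}
\label{elem}
With $h=|H|$,
\[
\phi^p_i(e_{l,H})=\begin{cases}\mu_h&\text{if }i=l,\\-\nu_h&\text{if }i\in H,\\0&\text{otherwise.}\end{cases}
\]
\end{lem}
\begin{proof}
Player $l$ contributes $1$ to the coalitions that avoid $H$, whose total weight is $\mu_h$. A player $i\in H$ contributes $-1$ to the coalitions that avoid $H\setminus\{i\}$ and contain $l$, whose total weight is $\mu_{h-1}-\mu_h$. All other marginal contributions vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{layers}, it suffices to show that $\phi^p_i(g_j)=\psi^p_{ij}$. The three factors of $g_j(S)$ can be written as
\[
1-\one_{\{S\cap J=\varnothing\}},\qquad\sum_{l\in L}w_l\one_{\{l\in S\}},\qquad z+\sum_{k\in N}w_k\one_{\{k\notin S\}}.
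\]
In their product the terms with $k=l$ vanish, and we obtain
\begin{multline*}
g_j=\sum_{l\in L}w_l\Big[z\,(e_{l,\varnothing}-e_{l,J})+\sum_{k\in J}w_k\,(e_{l,\{k\}}-e_{l,J})\\
+\sum_{k\in L\setminus\{l\}}w_k\,(e_{l,\{k\}}-e_{l,J\cup k})\Big].
\end{multline*}
We apply Lemma \ref{elem} to each term.

\begin{description}
\item[Case 1:] $i\in J$. The games $e_{l,J}$ contribute $\nu_j(z+W_j)R_j$ in total. The games $e_{l,\{i\}}$ contribute $-\nu_1w_iR_j$. The games $e_{l,J\cup k}$ contribute $\nu_{j+1}$ times the sum of $w_lw_k$ over the ordered pairs of distinct members of $L$, and this sum is $R_j^2-Q_j$. The other games contribute nothing. This proves \eqref{high}.

\item[Case 2:] $i\in L$. The terms with $l=i$ contribute
\[
w_i\big[(\mu_0-\mu_j)z+(\mu_1-\mu_j)W_j+(\mu_1-\mu_{j+1})(R_j-w_i)\big].
\]
Among the terms with $l\ne i$, only those with $k=i$ in the last sum involve player $i$. They contribute $w_i(R_j-w_i)(\nu_{j+1}-\nu_1)$. Adding the two amounts gives \eqref{low}.
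\end{description}
For $j=n-1$ the last sum is empty, and $R_j^2-Q_j=R_j-w_n=0$. Hence the choice of $\mu_n$ is irrelevant.
\end{proof}

\section{Appendix: Proof of Theorem \ref{limit}}
\label{applimit}

Let $\ell=\sqrt{2n}$ and $\omega=\max_iw_i$, and let $X_i=nw_i$, where $i$ is the random rank. The $X_i$ are drawn without replacement from a list of $n$ numbers with mean one. Two independent draws select the same position with probability $1/n$, and otherwise behave as two draws without replacement. Hence, for functions $f_1,f_2$ with values in $[0,1]$,
\begin{equation}
\label{cov}
|\operatorname{Cov}(f_1(X_i),f_2(X_h))|\le1/n\qquad(i\ne h).
\end{equation}

\medskip\noindent{\bf Step 1: the position of $m$.}
For fixed $T>0$, weak convergence gives
\[
\E(X_1-T)^+=1-\E\min(X_1,T)\longrightarrow1-\E\min(X,T).
\]
The right-hand side tends to zero as $T\to\infty$, because $\E X=1$. Since $\omega\le T/n+\E(X_1-T)^+$, it follows that $\omega\to0$.

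Fix $t>0$ and let $j=\lfloor t\ell\rfloor$. By \eqref{cov}, the average of $\min(X_i,T)$ over $i\le j$ has variance at most $T^2(1/j+1/n)$. Apply Chebyshev's inequality to this average and Markov's inequality to the average of $(X_i-T)^+$, and then let $T\to\infty$. We obtain $nW_j/j\to1$ in probability. Thus $R_{j+1}\to1$ and $D_j\to2t^2-2$ in probability. Since $D_j$ is increasing in $j$, both $m/\ell$ and $m^+/\ell$ tend to $1$ in probability.

\medskip\noindent{\bf Step 2: an auxiliary count.}
For fixed $t,\gamma>0$, let $Z(t,\gamma)$ be the number of ranks $i\le t\ell$ with $X_i\ge\gamma\ell^2/i^2$. For all but countably many $x>0$,
\[
\Pr\big(X_1\ge\gamma\ell^2/\lceil x\ell\rceil^2\big)\longrightarrow\Pr(X\ge\gamma/x^2).
\]
By bounded convergence,
\[
\frac{\E Z(t,\gamma)}\ell\longrightarrow I(t,\gamma):=\int_0^t\Pr(X\ge\gamma/x^2)\,dx=\E\big[(t-\sqrt{\gamma/X})^+\big].
\]
By \eqref{cov}, the variance of $Z(t,\gamma)$ is at most $t\ell+t^2\ell^2/n=o(\ell^2)$. Hence $Z(t,\gamma)/\ell\to I(t,\gamma)$ in probability.

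\medskip\noindent{\bf Step 3: comparison.}
The nonnegative numbers $W_j$ and $R_j-Q_j/R_j$ have sum in $[1-\omega,1]$. Therefore
\[
\frac{2(1-\omega)}{(i+2)^2}\le\theta_i\le\Theta_i<\frac2{i^2}.
\]
Fix $\varepsilon\in(0,1)$ and apply Theorem \ref{pattern}$a)$. Every $i\le m$ with $X_i\ge\ell^2/i^2$ is strongly averse. Conversely, once $\omega\le\varepsilon/2$, every weakly averse $i\ge8/\varepsilon$ satisfies $i\le m^+$ and $X_i\ge(1-\varepsilon)\ell^2/i^2$. By Step 1, with probability tending to one, the numbers of strongly and of weakly averse players both lie between
\[
Z(1-\varepsilon,1)\qquad\text{and}\qquad Z(1+\varepsilon,1-\varepsilon)+8/\varepsilon.
\]
The function $I$ is continuous, so Step 2 and $\varepsilon\to0$ give the limit $I(1,1)$, as claimed. This limit vanishes only if $X\le1$ almost surely, and then $\E X=1$ forces $X=1$ almost surely. \qed

\section*{References}
\begin{verse}

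Brams, S.J. and Taylor, A.D. (1996). \textit{Fair Division: From Cake-Cutting to Dispute Resolution}, Cambridge University Press.

Briata, F., Dall'Aglio, A., Dall'Aglio, M. and Fragnelli, V. (2017). \textit{The Shapley Value in the Knaster Gain Game}, Annals of Operations Research, 259, 1--19; arXiv:1602.08068.

Briata, F., Dall'Aglio, M. and Fragnelli, V. (2012). \textit{Dynamic Collusion and Collusion Games in Knaster's Procedure}, AUCO Czech Economic Review, 6, 199--208.

Corradi, M. and Corradi, V. (2002). \textit{The Adjusted Knaster Procedure under Unequal Entitlements}, Decisions in Economics and Finance, 25, 157--160.

Dubey, P., Neyman, A. and Weber, R.J. (1981). \textit{Value Theory without Efficiency}, Mathematics of Operations Research, 6, 122--128.

Fragnelli, V. and Marina, M.E. (2009). \textit{Strategic Manipulations and Collusions in Knaster Procedure}, AUCO Czech Economic Review, 3, 143--153.

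Graham, D.A., Marshall, R.C. and Richard, J.-F. (1990). \textit{Differential Payments within a Bidder Coalition and the Shapley Value}, American Economic Review, 80, 493--510.

Ieong, S. and Shoham, Y. (2005). \textit{Marginal Contribution Nets: A Compact Representation Scheme for Coalitional Games}, Proceedings of the 6th ACM Conference on Electronic Commerce, 193--202.

Knaster, B. (1946). \textit{Sur le Probl\`eme du Partage Pragmatique de H. Steinhaus}, Annales de la Soci\'et\'e Polonaise de Math\'ematique, 19, 228--230.

Littlechild, S.C. and Owen, G. (1973). \textit{A Simple Expression for the Shapley Value in a Special Case}, Management Science, 20, 370--372.

Ruiz, L.M., Valenciano, F. and Zarzuelo, J.M. (1998). \textit{The Family of Least Square Values for Transferable Utility Games}, Games and Economic Behavior, 24, 109--130.

Shapley, L.S. (1953). \textit{A Value for n-Person Games}, in Kuhn, H.W. and Tucker, A.W. (eds.), Contributions to the Theory of Games II, Princeton University Press, 307--317.

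Steinhaus, H. (1948). \textit{The Problem of Fair Division}, Econometrica, 16, 101--104.

\end{verse}

\end{document}
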